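\documentclass[11pt,reqno,a4paper]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsthm}
\usepackage{tcolorbox}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\newtheorem{maintheorem}{Theorem}
\renewcommand{\themaintheorem}{\Alph{maintheorem}}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[proposition]{Definition}
\newtheorem{remark}[proposition]{Remark}

\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sn}{\mathcal{S}_n}
\newcommand{\MP}{\mathrm{MP}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\src}{\mathsf{b}}
\newcommand{\snk}{\mathsf{a}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\id}{id}
\DeclareMathOperator{\maxflow}{maxflow}

\begin{document}

\title[A short proof of the max-flow entropy formula]{A short proof of the max-flow entropy formula for Gaussian random tensor networks}
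\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Fix a connected graph with at least one boundary edge. Place independent complex Gaussian tensors on its vertices and contract them along maximally entangled states of dimension $D$. Fitter, Loulidi and Nechita showed that, as $D\to\infty$, the rescaled entanglement spectrum across any bipartition of the boundary has a limit law, and that the average R\'enyi entropies of integer order and the average von Neumann entropy equal the maximal flow times $\log D$, minus a constant given by this law, up to $o(1)$. When the order induced by the flow is series-parallel, the law is an iterated classical and free convolution. We give a short proof of these results. The known replica expansion is kept, and no concentration of measure theorem is needed. Instead, contracting the tensors one at a time towards the boundary bounds the inverse moments of the norm by Jensen's inequality, and the R\'enyi entropies then follow from the Cauchy--Schwarz inequality. The convolution rule is obtained by sorting the dominant configurations by their join, an argument which covers every series-parallel poset.
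\end{abstract}

\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

In the AdS/CFT correspondence \cite{Mal99}, the Ryu--Takayanagi formula \cite{RT06} expresses the entanglement entropy of a boundary region through the area of a minimal surface in the bulk. Random tensor networks \cite{HNQ16} provide a discrete version of this formula that can be proved. To leading order in the bond dimension $D$, the entropy of a region is $\log D$ times the size of a minimal cut separating it from the rest of the boundary.

The next term depends on how the minimal cuts are arranged. Collins, Nechita and \.Zyczkowski \cite{CNZ10} used flows to find the dominant permutations in the related model of random graph states. For Gaussian networks, Hastings \cite{Has17} proved that the rescaled moments converge to those of a compactly supported law. Cheng, Lancien, Penington, Walter and Witteveen \cite{CLP24} treated general link states with one minimal cut or two non-intersecting ones. For maximally entangled links, Fitter, Loulidi and Nechita \cite{FLN24} obtained the constant term of the average entropies with no assumption on the cuts, and computed the limit law in the series-parallel case. Theirs is the theorem that we reprove. It has since been refined in two directions. Hu and Nechita \cite{HN25} allow unequal dimensions, show that the order induced by a maximal flow does not depend on the flow, and express the limit moments as numbers of order-preserving maps. Xu, Fu, Qiao and Tao \cite{XFQT26} show that the largest eigenvalue converges to the edge of the limit law.

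We start, as these works do, from the Wick expansion. We bound its exponent along edge-disjoint paths as in \cite{CNZ10,FLN24}, and we describe the minimisers as in \cite{FLN24,HN25}, by an order which goes back to Picard and Queyranne \cite{PQ80}. These steps are proved below, but they are not new. The simplification lies in the following three points.

\begin{enumerate}
\item \emph{The logarithm.} The main analytic difficulty is to pass from $\log\E\Tr\rho^n$ to $\E\log\Tr\rho^n$. In \cite[Section 8]{FLN24} this rests on a tail inequality for polynomials in Gaussian variables, concentration estimates derived from it, and a further lemma. As the logarithm is unbounded below, that route also requires control on the exceptional event. We replace all of it by the bound
\[
\E\|\psi\|^{-2k}\le(1-k/D)^{-k|V|},\qquad 1\le k<D,
\]
for the state $\psi$ scaled so that $\E\|\psi\|^2=1$. The bound takes one use of Jensen's inequality per vertex. Following a vector through successive Gaussian matrices is a classical device \cite{CN84}; our observation is that it applies to any connected network with a boundary.

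\item \emph{The variance.} The paper \cite{FLN24} analyses the moments and the normalisation separately, and imports the variance bound from \cite[Lemma 14]{Has17}. We run the flow argument once, with an arbitrary permutation at the sink, which is the usual way to encode a product of traces (compare \cite{CN11}). All three statements then come from one formula, because an interval of the symmetric group is a product over cycles.

\item \emph{The convolution rule.} The same product structure shows that counting the minimisers by their join gives free cumulants, so that series composition is exactly $\boxtimes$. Biane and Dehornoy \cite{BD14} used such a count for products of independent variables. The resulting rule holds for all series-parallel posets, a larger class than the one for which the measure is constructed in \cite{FLN24,HN25}.
\end{enumerate}

Apart from basic analysis, we quote only Wick's formula, Menger's theorem and the textbook facts stated in Appendix~\ref{app}. No result about tensor networks is assumed.

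Section~\ref{sec:main} states the theorems, and Section~\ref{sec:rtn} writes the model in coordinates. Sections~\ref{sec:wick} and~\ref{sec:asymp} compute the moments and their limits. Section~\ref{sec:sp} proves the convolution rule, which Section~\ref{sec:ex} illustrates. Section~\ref{sec:ent} proves the entropy formula.

\section{Main results}\label{sec:main}

Throughout, $G=(V,E)$ is a fixed finite connected graph, possibly with multiple edges. The set $E=E_b\sqcup E_\partial$ consists of bulk edges and boundary half-edges. We assume $E_\partial\ne\emptyset$ and fix a partition $E_\partial=A\sqcup B$, in which one part may be empty. Each vertex $x$ carries a tensor $g_x\in(\C^D)^{\otimes\deg x}$, and all entries of all these tensors are independent standard complex Gaussians. Each bulk edge carries $|\Omega_e\rangle=D^{-1/2}\sum_{i=1}^D|ii\rangle$. Put
\[
|\psi_G\rangle=\Big\langle\bigotimes_{e\in E_b}\Omega_e\,\Big|\,\bigotimes_{x\in V}g_x\Big\rangle,\quad
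\rho_A=\Tr_B|\psi_G\rangle\langle\psi_G|,\quad
\tilde\rho_A=\frac{\rho_A}{D^{|E_\partial|}},\quad
\hat\rho_A=\frac{\rho_A}{\Tr\rho_A}.
\]
The entropies are $S_q(\rho)=\frac1{1-q}\log\Tr\rho^q$ and $S(\rho)=-\Tr(\rho\log\rho)$. As in \cite{FLN24}, we also apply these formulas to $\tilde\rho_A$, whose trace is $1$ only on average. All limits are taken as $D\to\infty$. Implied constants may depend on $G$ and on the orders of the moments.

\begin{tcolorbox}
In this model, a maximal flow from $B$ to $A$ determines a number $F$ and a finite poset. The number gives the leading term $F\log D$ of the average entropy. The poset gives the limit spectrum, and with it the constant term.
\end{tcolorbox}

\noindent\textbf{Maximal flow.}
The network $G_{A|B}$ is obtained by attaching the half-edges of $B$ to a new vertex $\src$, the source, and those of $A$ to a new vertex $\snk$, the sink. Its edge set is again $E$. Let $F=\maxflow(G_{A|B})$ be the largest number of edge-disjoint paths from $\src$ to $\snk$. By Menger's theorem \cite[Chapter 8]{KV12}, there is a \emph{minimal cut}: a partition of the vertices into a side containing $\src$ and a side containing $\snk$, with exactly $F$ edges between the sides. We fix $F$ edge-disjoint paths from $\src$ to $\snk$, and call an edge \emph{idle} if it lies on none of them.

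\begin{definition}\label{def:order}
Let $\preceq$ be the smallest reflexive and transitive relation on the vertices of $G_{A|B}$ such that
\begin{itemize}
\item $x\preceq y$ if one of the paths steps from $x$ to $y$;
\item $x\preceq y$ and $y\preceq x$ if an idle edge joins $x$ and $y$;
\item $\src\preceq\snk$ (this is automatic unless $F=0$).
\end{itemize}
Identifying $x$ with $y$ whenever $x\preceq y\preceq x$ gives a poset, whose covering graph is the order graph $G^o_{A|B}$ of \cite{FLN24}. We write $P_{A|B}$ for this poset with the classes of $\src$ and $\snk$ removed.
\end{definition}

\noindent\textbf{Moment computation.}
For $\beta$ in the symmetric group $\Sn$, let $\#\beta$ be its number of cycles. Then $|\beta|=n-\#\beta$ is the least number of transpositions with product $\beta$, and $d(\beta,\beta')=|\beta^{-1}\beta'|$ is a left-invariant metric. Define
\[
\eps(\beta,\beta')=|\beta|+d(\beta,\beta')-|\beta'|\ \ge0,
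\qquad\qquad \beta\le\beta'\iff\eps(\beta,\beta')=0 .
\]
Since $\eps$ satisfies the triangle inequality and $\eps(\beta,\beta')+\eps(\beta',\beta)=2d(\beta,\beta')$, this is a partial order, with least element $\id$. We write $[\beta,\beta']$ for its intervals and $\gamma_n=(1\,2\cdots n)$ for the full cycle. For a finite poset $P$ and $\tau\in\Sn$, let
\[
m_P(\tau)=\text{the number of order-preserving maps }P\to[\id,\tau].
\]
The Hamiltonian of a configuration $\alpha\in\Sn^V$ is
\[
H_\tau(\alpha)=\sum_{xy\in E}d(\alpha_x,\alpha_y),\qquad\text{where }\alpha_\src=\id\text{ and }\alpha_\snk=\tau .
\]

\begin{maintheorem}\label{thm:A}
For every $n\ge1$ and $\tau\in\Sn$, the minimum of $H_\tau$ is $F|\tau|$, and it is attained by exactly $m_{P_{A|B}}(\tau)$ configurations. In particular, the minimum is $(n-1)F$ when $\tau$ is a full cycle.
\end{maintheorem}

The rank of $\rho_A$ is at most $D^F$ (see Section~\ref{sec:rtn}). Let $\lambda_1,\dots,\lambda_{D^F}$ be the $D^F$ largest eigenvalues of $D^F\tilde\rho_A$, and let $\mu_D=D^{-F}\sum_i\delta_{\lambda_i}$.

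\begin{maintheorem}\label{thm:B}
The numbers $m_n=m_{P_{A|B}}(\gamma_n)$ are the moments of a unique probability measure $\mu=\mu_{G_{A|B}}$ on $[0,4^{|V|}]$, and
\[
D^{-F}\,\E\Tr\big[(D^F\tilde\rho_A)^n\big]=m_n+O(1/D)\qquad(n\ge1).
\]
Moreover, $\int f\dd\mu_D\to\int f\dd\mu$ in $L^2$ for every continuous $f$ of polynomial growth on $[0,\infty)$. In particular, $\mu_D\to\mu$ weakly in probability.
\end{maintheorem}

\noindent\textbf{Entanglement and free probability.}
The main theorem is the following.

\begin{maintheorem}\label{thm:C}
Let $\rho$ be either $\tilde\rho_A$ or $\hat\rho_A$. For every real $q>1$,
\begin{align*}
\E S_q(\rho)&=F\log D-\frac1{q-1}\log\int t^q\dd\mu(t)+o(1),\\
\E S(\rho)&=F\log D-\int t\log t\dd\mu(t)+o(1).
\end{align*}
\end{maintheorem}

The \emph{parallel composition} $P\sqcup Q$ of two posets is their disjoint union. In the \emph{series composition} $P\oplus Q$, every element of $P$ is also declared smaller than every element of $Q$. A poset is \emph{series-parallel} if it is empty or can be built from one-point posets $\bullet$ by these operations. To such a construction we attach a measure by the rules
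\begin{equation}\label{eq:rules}
\mu_\emptyset=\delta_1,\qquad\mu_\bullet=\MP,\qquad
\mu_{P\sqcup Q}=\mu_P\times\mu_Q,\qquad\mu_{P\oplus Q}=\mu_P\boxtimes\mu_Q .
\end{equation}
Here $\MP$ is the Marchenko--Pastur law, with density $\frac1{2\pi}\sqrt{4/t-1}$ on $(0,4]$. The operation $\times$ gives the law of a product of independent variables, and $\boxtimes$ is the free multiplicative convolution.

In \cite{FLN24} the rules are phrased for \emph{series-parallel networks}. These are built from a single arc by identifying the sources and the sinks of two networks $K,L$ (parallel), or the sink of $K$ with the source of $L$ (series). The measure of a single arc is $\delta_1$, and the two operations give $\mu_K\times\mu_L$ and $\mu_K\boxtimes\MP\boxtimes\mu_L$ respectively.

\begin{maintheorem}\label{thm:D}
If the poset $P_{A|B}$ is series-parallel, then $\mu=\mu_{P_{A|B}}$. In particular, if $G^o_{A|B}$ is a series-parallel network, then $\mu=\mu_{G^o_{A|B}}$.
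\end{maintheorem}

\begin{remark}
Theorems~\ref{thm:A}--\ref{thm:C} contain the theorems with the same letters in \cite{FLN24}, and Theorem~\ref{thm:D} contains \cite[Theorem 6.4]{FLN24}. The intermediate weak convergence statement \cite[Theorem 8.4]{FLN24} is worded with no growth condition on the test function; we take weak convergence in its usual sense. Functions of arbitrary growth would call for a bound on the largest eigenvalue, such as \cite[Theorem 9.4]{XFQT26}, and they play no part in the entropy formula.
\end{remark}

\section{Random tensor networks}\label{sec:rtn}

\subsection{The state in coordinates}
Contracting two legs of a standard Gaussian tensor with $\Omega_e$ gives a standard Gaussian tensor on the other legs. We may therefore delete all loops of $G$; this changes neither $F$, nor $H_\tau$, nor $P_{A|B}$. Write $[D]=\{1,\dots,D\}$. For $i:E\to[D]$, let $i|_x$ be its restriction to the edges at $x$, and $i|_\partial$ its restriction to $E_\partial$. Then $\tilde\rho_A=\Tr_B|\psi\rangle\langle\psi|$, where
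\begin{equation}\label{eq:psi}
\psi=D^{-|E_\partial|/2}\psi_G=D^{-|E|/2}\sum_{i:E\to[D]}\Big(\prod_{x\in V}g_x(i|_x)\Big)\,\big|\,i|_\partial\big\rangle .
\end{equation}

\subsection{Entanglement}
Once the indices on the $F$ edges of a minimal cut are fixed, the sum in \eqref{eq:psi} factors into a vector on $A$ times a vector on $B$. Thus $\psi$ is a sum of $D^F$ product vectors, and $\tilde\rho_A$ has rank at most $D^F$. Also $F\le|A|$, so $\mu_D$ is a well-defined probability measure which accounts for all nonzero eigenvalues. Put
\[
X_q=\int t^q\dd\mu_D=D^{F(q-1)}\Tr\tilde\rho_A^{\,q}\quad(q\ge1),\qquad Y=\int t\log t\dd\mu_D .
\]
Then $X_1=\|\psi\|^2$, and
\begin{equation}\label{eq:entropies}
S_q(\tilde\rho_A)=F\log D-\frac{\log X_q}{q-1},\qquad S(\tilde\rho_A)=X_1F\log D-Y .
\end{equation}

\section{Moment computation}\label{sec:wick}

For a full cycle, the next formula is \cite[Proposition 4.1]{FLN24}; see also \cite{HNQ16,Has17}. An arbitrary permutation requires no extra work.

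\begin{proposition}\label{prop:wick}
If $\tau\in\Sn$ has cycles of lengths $n_1,\dots,n_r$, then
\[
\E\,[X_{n_1}\cdots X_{n_r}]=\sum_{\alpha\in\Sn^V}D^{F|\tau|-H_\tau(\alpha)} .
\]
In particular, $\E X_1=1$.
\end{proposition}

\begin{proof}
By \eqref{eq:psi},
\[
\prod_{l=1}^r\Tr\tilde\rho_A^{\,n_l}=D^{-n|E|}\sum_{i,j}\ \prod_{x\in V}\prod_{k=1}^n g_x(i_k|_x)\,\overline{g_x(j_k|_x)} .
\]
The sum runs over $i_1,j_1,\dots,i_n,j_n:E\to[D]$ such that $j_k=i_k$ on $B$ and $j_k=i_{\tau(k)}$ on $A$. By Wick's formula, the expectation of the factor at $x$ is the number of $\alpha_x\in\Sn$ such that, for all $k$, we have $j_k=i_{\alpha_x(k)}$ on the edges at $x$. The conditions on $B$ and $A$ have this same form, with $\alpha_\src=\id$ and $\alpha_\snk=\tau$.

Now fix $\alpha$ and count the admissible indices edge by edge. On $e=xy$, the conditions say that $k\mapsto j_k(e)$ is constant on the cycles of $\alpha_x^{-1}\alpha_y$ and determines $k\mapsto i_k(e)$. This leaves $D^{n-d(\alpha_x,\alpha_y)}$ choices. So the expectation of the product of traces is $\sum_\alpha D^{-H_\tau(\alpha)}$. It remains to multiply by $\prod_lD^{F(n_l-1)}=D^{F|\tau|}$.
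\end{proof}

\section{Asymptotic behaviour of moments}\label{sec:asymp}

We first locate the source and the sink in the order of Definition~\ref{def:order}.

\begin{lemma}\label{lem:order}
Every vertex $x$ satisfies $\src\preceq x\preceq\snk$, and $\snk\not\preceq\src$.
\end{lemma}

\begin{proof}
The first claim is clear on the set $W$ formed by $\src$, $\snk$ and the vertices of the $F$ paths. Any other vertex is connected to $W$, because $G$ is connected and $E_\partial\neq\emptyset$. A shortest connection uses only idle edges, so the vertex is equivalent to one in $W$.

Each of the $F$ paths crosses a given minimal cut, which has only $F$ edges. So every edge of the cut is traversed by a path, from the side of $\src$ to the side of $\snk$. No generating relation of $\preceq$ leads back across the cut, which proves the second claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:A}]
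Along each of the $F$ paths, the increments $|\alpha_y|-|\alpha_x|$ add up to $|\tau|$. Hence
\[
H_\tau(\alpha)-F|\tau|=\sum_{x\to y\text{ on a path}}\eps(\alpha_x,\alpha_y)+\sum_{xy\text{ idle}}d(\alpha_x,\alpha_y).
\]
All terms on the right are nonnegative. They all vanish if and only if $\alpha_x\le\alpha_y$ whenever $x\preceq y$. By Lemma~\ref{lem:order}, such a configuration amounts to the value $\id$ on the class of $\src$, the value $\tau$ on the distinct class of $\snk$, and an arbitrary order-preserving map $P_{A|B}\to[\id,\tau]$. There is at least one such map, since we may take it constant.
\end{proof}

The following two properties of intervals are standard \cite{Bia97,NS06}. We include their short proofs.

\begin{lemma}\label{lem:intervals}
Let $\tau\in\Sn$ have cycles of lengths $n_1,\dots,n_r$, and let $\beta\le\tau$. As posets,
\[
[\id,\tau]\cong[\id,\gamma_{n_1}]\times\dots\times[\id,\gamma_{n_r}]
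\qquad\text{and}\qquad
[\beta,\tau]\cong[\id,\beta^{-1}\tau].
\]
\end{lemma}

\begin{proof}
Any $u\le\tau$ is obtained from $\tau$ by multiplying by $d(u,\tau)=\#u-\#\tau$ transpositions. A transposition either splits a cycle or merges two, so here each one splits a cycle. Thus $u$ lies in the subgroup preserving every orbit of $\tau$. On this subgroup $\eps$ is a sum of nonnegative contributions of the orbits, so $\le$ is the product order. This gives the first isomorphism.

Adding the three values of $\eps$ shows that $\beta\le u\le v\le\tau$ if and only if
\[
d(\beta,u)+d(u,v)+d(v,\tau)=d(\beta,\tau).
\]
This condition is unchanged when all four permutations are multiplied by $\beta^{-1}$ on the left, which gives the second isomorphism.
\end{proof}

A map into a product of posets preserves order if and only if its components do. So, for every finite poset $P$,
\begin{equation}\label{eq:mult}
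m_P(\tau)=m_P(\gamma_{n_1})\cdots m_P(\gamma_{n_r}).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:B}]
Since $H_\tau$ takes integer values, Proposition~\ref{prop:wick}, Theorem~\ref{thm:A} and \eqref{eq:mult} give
\[
\E\,[X_{n_1}\cdots X_{n_r}]=m_{n_1}\cdots m_{n_r}+O(1/D).
\]
The case $r=1$ is the asserted convergence of moments. Together with the case $r=2$, it yields
\begin{equation}\label{eq:L2}
\E\,(X_n-m_n)^2=O(1/D).
\end{equation}

The rest is the method of moments. Every moment of the probability measures $\E\mu_D$ on $[0,\infty)$ converges. By tightness and uniform integrability, a subsequence converges weakly to a probability measure $\mu$ with moments $m_n$. Put $R=4^{|V|}$. By (F1) of Appendix~\ref{app} we have $m_n\le R^n$. So $\mu$ is supported in $[0,R]$ and is determined by its moments.

Let $f$ be continuous of polynomial growth, and let $\eta>0$. Choose a polynomial $p$ with $|f-p|\le\eta$ on $[0,3R]$. For $k$ large enough, the polynomial $h(t)=\eta+(t/(2R))^k$ satisfies $|f-p|\le h$ on $[0,\infty)$ and $\int h\dd\mu\le2\eta$. Therefore
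\[
\Big|\int f\dd(\mu_D-\mu)\Big|\le\Big|\int p\dd(\mu_D-\mu)\Big|+\Big|\int h\dd(\mu_D-\mu)\Big|+4\eta .
\]
The first two terms on the right tend to $0$ in $L^2$ by \eqref{eq:L2}, and $\eta$ is arbitrary.
\end{proof}

\section{Moments for series-parallel orders}\label{sec:sp}

For a measure $\nu$ and a permutation $\tau$ with cycle lengths $n_1,\dots,n_r$, write $\nu[\tau]=\prod_l\int t^{n_l}\dd\nu$.

\begin{proof}[Proof of Theorem~\ref{thm:D}]
The measures in \eqref{eq:rules} have compact support in $[0,\infty)$. So it suffices to prove, by induction on the construction of a series-parallel poset $P$, that $m_P(\gamma_n)=\mu_P[\gamma_n]$ for all $n$. By \eqref{eq:mult}, this implies $m_P(\tau)=\mu_P[\tau]$ for all $\tau$.

The claim is clear for $\emptyset$, and for $\bullet$ it is contained in (F1). Suppose that it holds for $P$ and $Q$. It then holds for $P\sqcup Q$, because $m_{P\sqcup Q}=m_Pm_Q$ and moments multiply under $\times$.

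For $P\oplus Q$ we use that $[\id,\gamma_n]$ is a lattice. Let $k(\beta)$ be the number of order-preserving maps $P\to[\id,\gamma_n]$ whose values have join $\beta$. A map takes its values in $[\id,\tau]$ exactly when this join is at most $\tau$. Hence
\[
\sum_{\beta\le\tau}k(\beta)=m_P(\tau)=\mu_P[\tau]\qquad\text{for all }\tau\le\gamma_n .
\]
These are the equations (F2) that define free cumulants, so $k(\beta)=\kappa_\beta(\mu_P)$. Extending a map with join $\beta$ from $P$ to $P\oplus Q$ means choosing an order-preserving map from $Q$ to $[\beta,\gamma_n]\cong[\id,\beta^{-1}\gamma_n]$. Therefore, by (F3),
\[
m_{P\oplus Q}(\gamma_n)=\sum_{\beta\le\gamma_n}\kappa_\beta(\mu_P)\,\mu_Q[\beta^{-1}\gamma_n]=(\mu_P\boxtimes\mu_Q)[\gamma_n].
\]
This completes the induction.

Finally, for a series-parallel network $K$, let $P(K)$ be the set of its vertices other than the source and the sink, ordered by directed paths. A single arc gives $\emptyset$. Parallel composition gives $P(K)\sqcup P(L)$, and series composition gives $P(K)\oplus\bullet\oplus P(L)$, where $\bullet$ is the shared vertex. So \eqref{eq:rules} yields $\mu_{P(K)}=\mu_K$. The second assertion follows, since $P(G^o_{A|B})=P_{A|B}$.
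\end{proof}

\section{Examples}\label{sec:ex}

\subsection{Paths and rectangular lattices}
Take a grid with $h$ rows and $\ell$ columns. Give each row a half-edge of $B$ at its left end and a half-edge of $A$ at its right end. The rows form a maximal flow, so $F=h$. The vertical edges are idle, so each column is one class and $P_{A|B}$ is a chain with $\ell$ elements. Thus $\mu=\MP^{\boxtimes\ell}$, as found in \cite[Section 7]{FLN24}.

\subsection{A complete bipartite network}
Join each of two vertices $x_1,x_2$ to each of two vertices $y_1,y_2$. Give each $x_i$ two half-edges of $B$, and each $y_j$ two half-edges of $A$. The four paths $\src\to x_i\to y_j\to\snk$ use every edge, so $F=4$ and
\[
P_{A|B}=(\bullet\sqcup\bullet)\oplus(\bullet\sqcup\bullet),\qquad
\mu=(\MP\times\MP)\boxtimes(\MP\times\MP).
\]
There are seven order-preserving maps from $P_{A|B}$ to a two-element chain, so $\E S_2(\hat\rho_A)=4\log D-\log7+o(1)$. Here $G^o_{A|B}$ has no parallel arcs and no inner vertex of degree two. It is therefore not a series-parallel network, and only the first assertion of Theorem~\ref{thm:D} applies.

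\section{Results for normalised states}\label{sec:ent}

We know that $X_q$ converges in $L^2$. To take logarithms, we only need to keep it away from zero.

\subsection{Inverse moments of the norm}

\begin{lemma}\label{lem:inverse}
For integers $1\le k<D$, we have $\E X_1^{-k}\le(1-k/D)^{-k|V|}$.
\end{lemma}

\begin{proof}
Let $M$ be a matrix with $N\ge D$ rows and independent centred complex Gaussian entries of variance $1/N$. For a unit vector $u$, the variable $N\|Mu\|^2$ has the Gamma law of shape $N$. So
\[
\E\|Mu\|^{-2k}=\frac{N^k}{(N-1)\cdots(N-k)}\le(1-k/D)^{-k}.
\]
A unit vector in a tensor product can be written as $v=\sum_j\sqrt{p_j}\,u_j\otimes|j\rangle$, with unit vectors $u_j$ and a probability vector $(p_j)$. Then $\|(M\otimes I)v\|^2=\sum_jp_j\|Mu_j\|^2$. By convexity of $t\mapsto t^{-k}$ and by scaling, every fixed $v\neq0$ satisfies
\begin{equation}\label{eq:step}
\E\|(M\otimes I)v\|^{-2k}\le(1-k/D)^{-k}\,\|v\|^{-2k}.
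\end{equation}

Now list the vertices of $G$ as $x_1,\dots,x_{|V|}$, in order of non-increasing distance from $\{\src,\snk\}$ in $G_{A|B}$. Call an edge at $x_l$ an \emph{output} of $x_l$ if it is a half-edge or leads to a later vertex, and an \emph{input} otherwise. Each edge is an output of exactly one vertex. Each vertex has at least one output, namely the first edge of a shortest path to $\{\src,\snk\}$.

View $g_{x_l}$ as a matrix from its inputs to its outputs. It has $N_l\ge D$ rows, and $\prod_lN_l=D^{|E|}$. With $M_l=N_l^{-1/2}g_{x_l}$, formula \eqref{eq:psi} says that $\psi=v_{|V|}$, where
\[
v_0=1\in\C,\qquad v_l=(M_l\otimes I)\,v_{l-1}.
\]
Here $I$ acts on the legs of $v_{l-1}$ that are not inputs of $x_l$. Since $M_l$ is independent of $v_{l-1}$, we may apply \eqref{eq:step} conditionally at each of the $|V|$ steps.
\end{proof}

\subsection{Entanglement entropy}

\begin{proof}[Proof of Theorem~\ref{thm:C}]
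For real $q\ge1$ put $m_q=\int t^q\dd\mu$. Jensen's inequality for $\mu$ and for $\mu_D$ gives $m_q\ge m_1^q=1$ and $X_q\ge X_1^q$. So $\E X_q^{-1}\le1+\E X_1^{-\lceil q\rceil}=O(1)$ by Lemma~\ref{lem:inverse}. For $x,y>0$ we have $|\log x-\log y|\le|x-y|/\sqrt{xy}$, which is the inequality $|w|\le2|\sinh(w/2)|$ at $w=\log(x/y)$. By the Cauchy--Schwarz inequality and Theorem~\ref{thm:B},
\begin{equation}\label{eq:log}
\E\,|\log X_q-\log m_q|\le\big(\E(X_q-m_q)^2\big)^{1/2}\big(\E X_q^{-1}\big)^{1/2}\longrightarrow0 .
\end{equation}
Theorem~\ref{thm:B} also gives $Y\to\int t\log t\dd\mu$ in $L^2$, and $\E X_1=1$ exactly. Taking expectations in \eqref{eq:entropies} proves both formulas for $\tilde\rho_A$.

By Lemma~\ref{lem:inverse}, the state $\hat\rho_A=\tilde\rho_A/X_1$ is defined almost surely. It satisfies
\[
S_q(\hat\rho_A)=S_q(\tilde\rho_A)+\frac q{q-1}\log X_1,\qquad
S(\hat\rho_A)=F\log D-\frac Y{X_1}+\log X_1 .
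\]
By \eqref{eq:log}, $\E\log X_1\to0$. Since $\E X_1^{-1}\ge1/\E X_1=1$, Lemma~\ref{lem:inverse} gives
\[
\E(X_1^{-1}-1)^2\le\E X_1^{-2}-1\le(1-2/D)^{-2|V|}-1\longrightarrow0 .
\]
Hence $\E[Y/X_1]\to\int t\log t\dd\mu$, and both formulas follow for $\hat\rho_A$.
\end{proof}

\section{Conclusion}

For a fixed connected Gaussian network with a boundary, the entropy formula rests on two ways of directing the edges. Directing them along a maximal flow turns the limit of every product of traces into a count of order-preserving maps. This count gives the limit law, the vanishing of the fluctuations and the convolution rule. Directing them towards the boundary turns the state into a product of Gaussian matrices, each with at least $D$ rows. This keeps the norm away from zero, which is all that is needed to average the logarithm.

\appendix
\section{Facts from combinatorial free probability}\label{app}

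Theorems~\ref{thm:A}--\ref{thm:C} use only the bound $4^n$ in (F1). The rest is needed for Theorem~\ref{thm:D} alone. Below, $\nu$ and $\nu'$ are probability measures with compact support in $[0,\infty)$, and $\nu[\tau]$ is the product of moments defined in Section~\ref{sec:sp}.

\begin{itemize}
\item[(F1)] Sending a permutation to its set of orbits is an isomorphism from $[\id,\gamma_n]$ onto the lattice of non-crossing partitions of $\{1,\dots,n\}$. Under it, $\beta\mapsto\beta^{-1}\gamma_n$ becomes the Kreweras complement. The size of this lattice is the Catalan number
\[
\frac1{n+1}\binom{2n}{n}=\int t^n\dd\MP\le4^n .
\]
See \cite{Bia97} and \cite[Lectures 9, 12, 18 and 23]{NS06}.

\item[(F2)] The free cumulants $\kappa_\beta(\nu)$, for $\beta\le\gamma_n$, are defined as the unique solution of the triangular system
\[
\sum_{\beta\le\tau}\kappa_\beta(\nu)=\nu[\tau]\qquad(\tau\le\gamma_n).
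\]
See \cite[Lecture 11]{NS06}.

\item[(F3)] The operation $\boxtimes$ is associative. The measure $\nu\boxtimes\nu'$ is a probability measure with compact support in $[0,\infty)$, and its moments are
\[
(\nu\boxtimes\nu')[\gamma_n]=\sum_{\beta\le\gamma_n}\kappa_\beta(\nu)\,\nu'[\beta^{-1}\gamma_n].
\]
See \cite[Lecture 14, in particular Theorem 14.4]{NS06}.
\end{itemize}

\end{document}
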